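# On the global sharpness of the Lanczos quadrature bound for a pair of complex poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian with spectrum in $[-1,1]$, and let $b$ be a unit vector. In exact arithmetic, $k$ Lanczos steps approximate $b^*f(A)b$ with error at most $2E_{2k-1}(f)$, twice the error of best uniform approximation of degree $2k-1$. For a resolvent at a real point this is a statement about conjugate gradients. Li's analysis of Meinardus' example then shows that one pair $(A,b)$ follows the bound for $n$ steps to within a factor independent of $n$. We determine how far this extends to

$$f(x)=\operatorname{Re}\frac{c}{\zeta-x},\qquad c\ne0,\quad \zeta=\tfrac12(z+z^{-1})\notin\mathbb R,\quad |z|<1,$$

a family that contains every Lorentzian. We prove two results.

1. A factor independent of $n$ is possible if and only if $(\arg z)/\pi$ is rational.
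2. Under a Diophantine condition satisfied by almost every $\zeta$, the best factor, over matrices of all orders, is of exact order $n^{1/3}$. For small nonincreasing $\delta_k$, errors of at least $\delta_k|z|^{2k}$ at all steps are possible or impossible according as $\sum\delta_k^3$ stays below or above an explicit constant.

## 1. Introduction

The Lanczos method is a standard way to estimate a quadratic form $b^*f(A)b$, where $A$ is Hermitian and $\|b\|_2=1$. After $k$ steps it has produced a $k\times k$ Jacobi matrix $J_k$, and its error is

$$\varepsilon_k=b^*f(A)b-e_1^Tf(J_k)e_1=\int f\,d\mu-\int f\,d\mu_k. \tag{1.1}$$

Here $\mu$ is the spectral measure of $(A,b)$ and $\mu_k$ is its $k$-point Gauss rule [4]. We assume exact arithmetic, and put $\varepsilon_k=0$ if $\mu$ is supported on at most $k$ points. Both measures have mass one, and they agree on polynomials of degree less than $2k$. Hence

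$$|\varepsilon_k|\le 2E_{2k-1}(f), \tag{1.2}$$

where $E_m(f)$ is the error of best uniform approximation of degree $m$ on a fixed interval containing the spectrum.

If $A$ is positive definite and $f(x)=1/x$, then $\varepsilon_k$ is the squared $A$-norm of the $k$th conjugate gradient (CG) error [4]. Meinardus [11] found a system of order $n+1$ that attains the Chebyshev bound for the relative CG error at step $n$. Li [9] computed the errors of this system at every step $k\le n$ and proved that each is within a factor $\sqrt2$ of that bound. In Li's terminology, the bound is sharp *globally*, for all steps at once, as well as *locally*, for one prescribed step.

To measure global sharpness for other functions, set

$$\Gamma_n(f)=\inf_{A,b}\ \max_{1\le k\le n}\frac{2E_{2k-1}(f)}{|\varepsilon_k|}, \tag{1.3}$$

with no restriction on the order of $A$. The bound (1.2) is the exact worst case at each step (Proposition 2.1). Passing from relative to absolute errors in Li's theorem therefore gives $\Gamma_n(1/x)\le2\kappa$ for all $n$, where $\kappa$ is the ratio of the endpoints of the interval. This leads to the question

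$$\textit{Does }\Gamma_n(f)\textit{ stay bounded when the pole leaves the real axis?} \tag{1.4}$$

The simplest real functions of this kind have one conjugate pair of poles. They include $|x-\zeta|^{-2}$, whose quadratic form is $\|(A-\zeta I)^{-1}b\|_2^2$. Up to a constant, this is the smoothed spectral density computed by the recursion method [6].

The other sharpness results that we know concern examples built for a prescribed step. See Greenbaum [5] and Liesen and Tichý [10] for CG, and Amsel et al. [1] and Chen and Persson [2] for $f(A)b$. It is also classical that complex poles make the Gauss error for a fixed classical weight oscillate with $k$ [3]. This does not answer (1.4), because the measure in (1.3) may be designed to avoid the zeros of the oscillation. We show that it can avoid them, and we compute the price of doing so. For example, when $(\arg z)/\pi$ is a quadratic irrational, Meinardus' example loses a factor of order at least $n$, whereas the best example loses $n^{1/3}$.

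Section 2 states two theorems, which are proved in Sections 3 and 4. Section 5 contains concluding remarks.

**Notation.** We write $\iota=\sqrt{-1}$ and $t_+=\max(t,0)$. The distance from $t$ to the nearest integer is $\langle t\rangle$, and $T_j$ is the $j$th Chebyshev polynomial. From now on the interval is $[-1,1]$, and $\mu$ is a probability measure on it. Constants may depend on $f$, but never on $\mu$ or on the step number.

## 2. Examples and main results

Let $f(x)=\operatorname{Re}[c/(\zeta-x)]$ with $c\ne0$ and $\zeta\notin\mathbb R$. After conjugating $c$ and $\zeta$ if necessary, and multiplying $f$ by a positive number, we may assume that

$$\zeta=\tfrac12(z+z^{-1}),\quad z=re^{\iota\phi},\quad 0<r<1,\quad 0<\phi<\pi,\quad \frac{4cz}{1-z^2}=e^{\iota\psi} \tag{2.1}$$

with $\psi$ real. Then

$$f(x)=\tfrac12\cos\psi+\sum_{j\ge1}r^j\cos(\psi+j\phi)\,T_j(x). \tag{2.2}$$

Local sharpness follows from the alternation argument that underlies [11] and [5].

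**Proposition 2.1.** *For each real continuous function and each $k\ge1$, equality holds in* (1.2) *for some system of order $k+1$. For $f$ in* (2.2),

$$\frac{r\sin\phi}{2}\,r^{2k}\le 2E_{2k-1}(f)\le\frac{2}{1-r}\,r^{2k}. \tag{2.3}$$

*Proof.* Let $x_0<\dots<x_{2k}$ be alternation points of the best approximation, and give $x_j$ the mass $\prod_{i\ne j}|x_j-x_i|^{-1}$. The divided difference on these points annihilates polynomials of degree less than $2k$. So, after a common normalization, the $k$ odd-numbered masses form the Gauss rule of the $k+1$ even-numbered ones. Alternation gives equality in (1.2).

Truncating (2.2) gives the upper bound in (2.3). For the lower bound, each Chebyshev coefficient of index at least $2k$ has modulus at most $2E_{2k-1}(f)$, and $|\cos t|+|\cos(t+\phi)|\ge\sin\phi$. ∎

We therefore study

$$y_k=\frac{\varepsilon_k}{r^{2k}},\qquad \Lambda_n=\sup_{A,b}\ \min_{1\le k\le n}|y_k|,\qquad \xi=\frac{2\phi}{\pi}.$$

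By (2.3), the product $\Gamma_n(f)\Lambda_n$ lies between two positive constants.

**Theorem 2.1.** *Let $f$ be given by* (2.1) *and* (2.2). *If $\xi$ is rational, then $\Gamma_n(f)$ is bounded. If $\xi$ is irrational, then $\Gamma_n(f)\to\infty$.*

The second theorem gives the rate under the condition

$$q^2\langle q\xi\rangle\to\infty\quad\text{as the integer } q\to\infty. \tag{2.4}$$

This holds for almost every $\xi$ and for every quadratic irrational [7]. Define

$$a=\frac12\left(\frac1{1-r^2}+\frac1{|1-z^2|}\right),\qquad \sigma=\frac{|1-z^2|}{1-r^2}-1,\qquad \Theta=\frac{\pi}{2}\,\sigma a^3. \tag{2.5}$$

Note that $\sigma>0$, because $z$ is not real.

**Theorem 2.2.** *Let $f$ be given by* (2.1) *and* (2.2), *and assume* (2.4). *For every $\eta\in(0,\Theta)$ there is a $\bar\delta>0$ such that the following hold whenever $\bar\delta\ge\delta_1\ge\delta_2\ge\dots\ge0$.*

1. *If $\sum\delta_k^3\ge\Theta+\eta$, no measure $\mu$ has $|y_k|\ge\delta_k$ for all $k$.*
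2. *If $\sum\delta_k^3\le\Theta-\eta$, some measure $\mu$ has $|y_k|\ge\delta_k$ for all $k$.*

*Consequently,*

$$\lim_{n\to\infty}n^{1/3}\Lambda_n=\Theta^{1/3}, \tag{2.6}$$

*and $\Gamma_n(f)$ is of exact order $n^{1/3}$. The limit is achieved along real tridiagonal matrices of order $n+O(\log n)$, with $b=e_1$.*

*Remark* 2.1.

1. Runge's function $1/(1+25x^2)$ has $\xi=1$, so its $\Gamma_n$ is bounded. For $1/(1+25(x-x_0)^2)$, the angle $\phi$ is a smooth function of $x_0$ with nonzero derivative. Hence $\Gamma_n$ has order $n^{1/3}$ for almost every $x_0$.
2. Assume (2.4), and let $\delta_k$ be positive and nonincreasing. Scaling the sequence in Theorem 2.2 shows that a measure with $\inf_k|\varepsilon_k|/(\delta_kE_{2k-1}(f))>0$ exists if and only if $\sum\delta_k^3<\infty$.
3. It matters that $f$ is real. For the complex function $1/(\zeta-x)$, the arcsine measure gives errors of modulus comparable to $r^{2k}$ at every step, by the proof of Lemma 3.1.

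## 3. Proof of Theorem 2.1

We describe measures by their Schur parameters. For $|w|<1$, let

$$F(w)=1+2\sum_{j\ge1}w^j\int T_j\,d\mu=\frac{1+ws_0(w)}{1-ws_0(w)},\qquad s_j(w)=\frac{\alpha_j+ws_{j+1}(w)}{1+\alpha_jws_{j+1}(w)}. \tag{3.1}$$

Thus $F$ is the Carathéodory function of the even measure on the unit circle that projects onto $\mu$. We use the following classical facts [12, Chapters 1 and 3], specialized to even measures.

**(F1)** Equation (3.1) gives a bijection between measures $\mu$ of infinite support and sequences $\alpha_0,\alpha_1,\dots$ in $(-1,1)$. Each $s_j$ is analytic, with $|s_j|\le1$. The coefficients of $F$ through degree $m$ depend only on $\alpha_0,\dots,\alpha_{m-1}$. Replacing $s_m$ by the constant $1$ or $-1$ gives an even probability measure on the circle with $m+1$ atoms, located at the solutions of $ws_0(w)=1$.

**(F2)** Let $\varphi_0=\varphi_0^*=1$ and

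$$\sqrt{1-\alpha_j^2}\;\varphi_{j+1}=w\varphi_j-\alpha_j\varphi_j^*,\qquad \sqrt{1-\alpha_j^2}\;\varphi_{j+1}^*=\varphi_j^*-\alpha_jw\varphi_j.$$

As $(\alpha_0,\dots,\alpha_{m-1})$ ranges over $(-1,1)^m$, $\varphi_m^*$ ranges over all real polynomials $p$ of degree at most $m$ that have no zero in $|w|\le1$ and satisfy $p(0)>0$ and $\|1/p\|_{H^2}=1$.

In proving that $|y_k|\ge\delta_k$ is impossible, we may assume infinite support. Indeed, if $\mu$ has exactly $N$ support points, then $y_k=0$ for $k\ge N$. Mixing in a small multiple of the arcsine measure changes $y_1,\dots,y_{N-1}$ by arbitrarily little.

From now on $s_j$ means $s_j(z)$. Put $\beta_j=\varphi_j(z)/\varphi_j^*(z)$ and $U_j=\varphi_j^*(z)^{-2}$. Then $\beta_0=U_0=1$ and

$$\beta_{j+1}=\frac{z\beta_j-\alpha_j}{1-\alpha_jz\beta_j},\qquad U_{j+1}=U_j\,\frac{1-\alpha_j^2}{(1-\alpha_jz\beta_j)^2}. \tag{3.2}$$

In particular, $|\beta_j|<1$ for $j\ge1$. The next identity is a standard type of consequence of Schur's algorithm. The pairing of $s_j$ with $\beta_j$ is familiar from Khrushchev's work [8].

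**Lemma 3.1.** *With $m=2k-1$,*

$$y_k=\operatorname{Re}\big(e^{\iota(\psi+2k\phi)}Y_k\big),\qquad Y_k=\frac{U_m\,(1+s_m)}{(1-z\beta_ms_m)(1+z\beta_m)}. \tag{3.3}$$

*Proof.* Replace the function $s_m$ by $-1$, and mark the resulting quantities with a tilde. Since $m$ is odd, (3.1) gives $w\tilde s_0(w)=-1$ at $w=\pm1$. The $2k$ atoms in (F1) therefore form $k$ conjugate pairs. Their projection has the moments of $\mu$ through degree $2k-1$, so it is $\mu_k$. By (2.2),

$$\varepsilon_k=\tfrac12\operatorname{Re}\big[e^{\iota\psi}(F(z)-\tilde F(z))\big].$$

For $0\le j\le m$ we claim that

$$F(z)-\tilde F(z)=\frac{2z^{j+1}U_j(s_j-\tilde s_j)}{(1-z\beta_js_j)(1-z\beta_j\tilde s_j)}.$$

For $j=0$ this follows from (3.1). The induction step uses

$$s_j-\tilde s_j=\frac{(1-\alpha_j^2)z(s_{j+1}-\tilde s_{j+1})}{(1+\alpha_jzs_{j+1})(1+\alpha_jz\tilde s_{j+1})},\qquad 1-z\beta_js_j=\frac{(1-\alpha_jz\beta_j)(1-z\beta_{j+1}s_{j+1})}{1+\alpha_jzs_{j+1}},$$

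and the second identity with $\tilde s$ in place of $s$. Taking $j=m$ proves (3.3). ∎

*Remark* 3.1. Meinardus' example has $\alpha_j=0$ for $j<2n-1$ and $s_{2n-1}\equiv1$. For $k\le n$, the same calculation gives

$$Y_k=\frac{1+z^{2(n-k)}}{(1-z^{2n})(1+z^{2k})}.$$

For real $z$ this is equivalent to Li's formula [9, Theorem 2.1]. If $\xi$ is a quadratic irrational, the angles $2k\phi$ with $n/3\le k\le2n/3$ are $O(1/n)$-dense modulo $\pi$. So this example has $\min_{k\le n}|y_k|=O(1/n)$.

Define

$$V_j=\frac{|U_j|}{1-r^2|\beta_j|^2},\qquad v_k=V_{2k-1}.$$

Up to a constant factor, $V_j$ is the Christoffel function at $z$ of the measure on the circle. It bounds all later errors, and it can only decrease.

**Lemma 3.2.** *We have $V_0=1/(1-r^2)$ and $|Y_k|\le C_1v_k$, where $C_1=2/(1-r)^2$. Moreover,*

$$\frac{V_j}{V_{j-1}}=\frac{1-|\beta_j|^2}{1-r^2|\beta_j|^2}\le e^{-(1-r^2)|\beta_j|^2},\qquad |\alpha_j|\le\frac{|\beta_j|+|\beta_{j+1}|}{1-r}. \tag{3.4}$$

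*Proof.* The bound on $Y_k$ follows from (3.3). The rest follows from two consequences of (3.2):

$$1-|\beta_{j+1}|^2=(1-r^2|\beta_j|^2)\left|\frac{U_{j+1}}{U_j}\right|,\qquad \alpha_j=\frac{z\beta_j-\beta_{j+1}}{1-z\beta_j\beta_{j+1}}.\qquad∎$$

Next we linearize (3.3) on a stretch of small parameters. For real $u\in\ell^2(\mathbb Z)$, let

$$(Bu)_j=\sum_{i\ge0}z^iu_{j-1-i},\qquad Q(u)=(1-r^2)\|Bu\|_2^2,\qquad (Wu)_m=\sum_{i\in\mathbb Z}z^{|i|}u_{m+i}.$$

**Lemma 3.3.** *Let $0\le l<l'$. Let $u_j=\alpha_j$ for $l\le j<l'$ and $u_j=0$ otherwise. If $\tau=\|u\|_2+|\beta_l|$ is sufficiently small, then*

$$U_j=U_l\big(1+O(\tau^2)\big)\qquad(l\le j\le l'), \tag{3.5}$$

$$Y_k=U_l\big(1+(Wu)_m+O(\tau^2+r^{m-l}+r^{l'-m})\big)\qquad(l\le m=2k-1\le l'), \tag{3.6}$$

$$\sqrt{\log(V_l/V_{l'})}=\sqrt{Q(u)}+O(\tau^2+|\beta_l|+|\beta_{l'}|). \tag{3.7}$$

*The constants and the required smallness depend only on $z$.*

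*Proof.* All denominators in the recurrences for $s_j$ and $\beta_j$ have modulus at least $1-r$. So, without any smallness assumption,

$$\beta_{j+1}=z\beta_j-\alpha_j+O(|\alpha_j\beta_j|),\qquad s_j=zs_{j+1}+\alpha_j+O(|\alpha_js_{j+1}|). \tag{3.8}$$

In particular,

$$|\beta_{j+1}|\le r|\beta_j|+C|\alpha_j|,\qquad |s_j|\le r|s_{j+1}|+C|\alpha_j|. \tag{3.9}$$

Young's inequality gives $\sum_{j=l}^{l'}|\beta_j|^2=O(\tau^2)$. Since $U_{j+1}/U_j=1+O(\alpha_j^2+|\alpha_j\beta_j|)$, this proves (3.5).

Solving the first recurrence in (3.8) gives, for $l\le j\le l'$,

$$\beta_j=z^{j-l}\beta_l-(Bu)_j+d_j,\qquad \sum_j|d_j|=O(\tau^2). \tag{3.10}$$

The sequence $Bu$ vanishes for $j\le l$ and equals $z^{j-l'}(Bu)_{l'}$ for $j\ge l'$. Thus

$$\|Bu\|_2=\Big(\sum_{l<j\le l'}|\beta_j|^2\Big)^{1/2}+O(\tau^2+|\beta_l|+|\beta_{l'}|).$$

By (3.4), $\log(V_{j-1}/V_j)=(1-r^2)|\beta_j|^2(1+O(\tau^2))$ on this range. This proves (3.7).

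Finally, (3.9) gives $|s_j|\le r^{l'-j}+C\tau$ for $l\le j\le l'$. Solve the second recurrence in (3.8), using $|\alpha_js_{j+1}|\le\alpha_j^2+|s_{j+1}|^2$, to get

$$s_m=\sum_{i\ge0}z^iu_{m+i}+O(\tau^2+r^{l'-m}).$$

Substitute this, (3.10) and (3.5) into

$$Y_k=U_m\big(1+s_m-z\beta_m+O(|s_m|^2+|\beta_m|^2)\big)$$

to obtain (3.6). ∎

**Lemma 3.4.** *Fix $m_0\ge1$ and let $\alpha_j=0$ for $j\ge m_0$. For almost every $(\alpha_0,\dots,\alpha_{m_0-1})\in(-1,1)^{m_0}$, all the numbers $y_k$ are nonzero.*

*Proof.* Each $y_k$ is real analytic in these parameters, so it suffices to show that it does not vanish identically. For $\alpha=(t,0,0,\dots)$ and $m=2k-1$,

$$Y_k=\frac{1-t^2}{(1-tz)\big(1-tz+z^m(z-t)\big)}. \tag{3.11}$$

If $y_k=0$ for all $t\in(-1,1)$, the denominator is a constant multiple of a real polynomial in $t$. It vanishes at $1/z$, and hence at $1/\bar z$. This gives $z-\bar z=-(1-r^2)z^m$. Take imaginary parts and use $|\sin m\phi|\le m\sin\phi$ to obtain

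$$2\le m(1-r^2)r^{m-1}<2k(1-r^2)r^{2k-2}\le2(1-r^{2k}),$$

which is impossible. ∎

*Proof of Theorem* 2.1. We first note how to pass from a measure of infinite support to a matrix. The system $(J_N,e_1)$ has spectral measure $\mu_N$, so its error at step $k\le N$ is $\varepsilon_k-\varepsilon_N$. Its normalized errors are therefore

$$y_k+O(r^{2(N-k)}). \tag{3.12}$$

Let $\xi$ be rational, and take $\alpha=(t,0,0,\dots)$. By (3.11), $Y_k\to Y=(1-t^2)/(1-tz)^2$. The factor $e^{\iota(\psi+2k\phi)}$ takes finitely many values. For each of them, the real part of its product with $Y$ vanishes for only finitely many $t$, because $(1-tz)^2$ is not a multiple of a real polynomial. Together with Lemma 3.4, this gives $\inf_k|y_k|>0$ for almost every $t$. By (3.12), $\inf_n\Lambda_n>0$.

Let $\xi$ be irrational. Suppose that, for some $\delta>0$ and arbitrarily large $n$, a measure has $|y_k|\ge\delta$ for all $k\le n$. Then $v_n\ge\delta/C_1$. By (3.4), $\sum_{j\le2n-1}|\beta_j|^2$ is bounded independently of $n$.

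Fix $H$. By the pigeonhole principle and (3.4), there is a stretch $[l,l+4H]\subset[1,2n-1]$ on which $\tau\to0$ as $n\to\infty$. On $H$ consecutive steps in its middle, (3.6) gives

$$|y_k|\le V_0\big(|\cos(\psi+2k\phi+\arg U_l)|+O(\tau+r^H)\big).$$

The smallest of these cosines tends to zero as $H\to\infty$, uniformly in the initial angle. Taking first $H$ and then $n$ large gives a contradiction. Thus $\Lambda_n\to0$. ∎

## 4. Proof of Theorem 2.2

The exponent has a simple origin. At a fraction of order $h$ of the steps, the cosine in the last proof has modulus less than $h$. Raising it to $h$ at one such step lowers $\log V_j$ by an amount of order $h^2$. Over $n$ steps the total is of order $nh^3$. The first three lemmas supply the constants in this count.

**Lemma 4.1.** *Assume* (2.4). *There are integers $q=q(h)$ with $hq\to\infty$ and $h^2q\to0$ as $h\to0$, and with the following property. Fix $M$, put $\vartheta_k=\vartheta+2k\phi$, and let $k$ run over $q$ consecutive integers. Uniformly in these integers, in $\vartheta$, and in $0\le h'\le Mh$,*

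$$\#\{k:|\cos\vartheta_k|\le Mh\}=O(hq),\qquad \sum_k(h'-|\cos\vartheta_k|)_+^2=\frac{2q\,h'^3}{3\pi}+o(qh^3).$$

*Proof.* The denominators of the convergents of $\xi$ satisfy $\langle q_j\xi\rangle<1/q_{j+1}$. So (2.4) implies $q_{j+1}=o(q_j^2)$. For fixed $D$, the first denominator exceeding $D/h$ is therefore $o(h^{-2})$. Define $q(h)$ by letting $D\to\infty$ sufficiently slowly.

We have $|\xi-p/q|<q^{-2}$ with $p$ coprime to $q$. Modulo $\pi$, the $\vartheta_k$ can thus be matched with $q$ equally spaced points, with displacements at most $\pi/q$. Hence

$$\#\{k:|\cos\vartheta_k|\le t\}=\frac{2q}\pi\arcsin t+O(1).$$

This gives the first assertion. For the second, multiply by $2(h'-t)$ and integrate over $0<t<h'$. ∎

**Lemma 4.2.** *Let $\mathbb M$ be a finite set of integers at mutual distances at least $D$.*

1. *Uniformly in $\mathbb M$ and in real $u$, as $D\to\infty$,*
$$\sum_{m\in\mathbb M}\big(\operatorname{Im}(Wu)_m\big)^2\le(\sigma+o(1))\,Q(u).$$
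2. *For each $\sigma'\in(0,\sigma)$ there is a finitely supported real sequence $p$ with $\operatorname{Im}(Wp)_0=1$ such that, for all large $D$ and all real $t_m$,*
$$Q\Big(\sum_{m\in\mathbb M}t_m\,p_{\,\cdot-m}\Big)\le\frac1{\sigma'}\sum_{m\in\mathbb M}t_m^2.$$

*Proof.* Integrals in this proof are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$. Put $\hat u=\sum u_je^{\iota j\theta}$ and

$$P(\theta)=1+2\sum_{j\ge1}z^j\cos j\theta=\frac{1-z^2}{1-2z\cos\theta+z^2}.$$

The function $\operatorname{Re}P$ is the even part of $(1-r^2)/|1-ze^{\iota\theta}|^2$, so it is positive. Since $|\hat u|^2$ is even,

$$Q(u)=\int|\hat u|^2\operatorname{Re}P,\qquad \operatorname{Im}(Wu)_m=\int\hat u\,e^{-\iota m\theta}\operatorname{Im}P.$$

Now $\operatorname{Re}(1/P)$ is affine in $\cos\theta$, with endpoint values $(1-r^2)/|1\pm z|^2$. The mean of its reciprocal is the reciprocal of the geometric mean of these two values. Therefore

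$$\int\frac{(\operatorname{Im}P)^2}{\operatorname{Re}P}=\int\frac1{\operatorname{Re}(1/P)}-\int\operatorname{Re}P=\frac{|1-z^2|}{1-r^2}-1=\sigma.$$

The number $\operatorname{Im}(Wu)_m$ is the inner product of $\hat u\sqrt{\operatorname{Re}P}$ with $e^{\iota m\theta}\operatorname{Im}P/\sqrt{\operatorname{Re}P}$. The Gram matrix of the latter functions, for $m\in\mathbb M$, has diagonal $\sigma$. Its entries are Fourier coefficients of a smooth function, so its off-diagonal absolute row sums tend to zero as $D\to\infty$. Its norm is thus $\sigma+o(1)$, which proves part 1.

The sequence with transform $\operatorname{Im}P/(\sigma\operatorname{Re}P)$ is real and has $\operatorname{Im}(Wu)_0=1$ and $Q(u)=1/\sigma$. Truncating and rescaling it gives $p$ with $\operatorname{Im}(Wp)_0=1$ and $Q(p)<1/\sigma'$. The same Gram matrix argument, applied to $e^{\iota m\theta}\hat p\sqrt{\operatorname{Re}P}$, proves part 2. ∎

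**Lemma 4.3.** *The supremum of $|U_j|$ over all $j$ and all parameters is $a$. Moreover, $v_k\le a+o(1)$ as $k\to\infty$, uniformly in $\mu$.*

*Proof.* Over $g\in H^2$ with real coefficients and unit norm, the Cauchy–Schwarz inequality gives

$$\max|g(z)|^2=\max_\vartheta\sum_{j\ge0}r^{2j}\cos^2(j\phi-\vartheta)=a.$$

So $|U_j|\le a$ by (F2).

A maximizer is a real polynomial of degree at most one divided by $(1-zw)(1-\bar zw)$. It has no zero in $|w|<1$: such a zero would be real, and dividing by its Blaschke factor would increase $|g(z)|$. Approximate $1/g(\rho w)$ by its Taylor polynomials, normalize, and let $\rho\uparrow1$. By (F2), the supremum is $a$.

Let $0<t<1$. If $|\beta_j|\le t$ for some $j\le2k-1$, then $v_k\le V_j\le a/(1-t^2)$. Otherwise (3.4) gives $v_k\le V_0e^{-(1-r^2)t^2k}$. This proves the last assertion. ∎

The next lemma is the main estimate for the lower bound on $\Gamma_n$. It makes no assumption on the size of the parameters.

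**Lemma 4.4.** *Assume* (2.4). *Put $H=\lceil h^{-1/2}\rceil$ and $L=L(h)=q(h)+4H$. Suppose that $0\le h'\le h$ and that $|y_k|\ge h'v_{k_0}$ for $k_0\le k\le k_0+L$. Then, uniformly as $h\to0$,*

$$\frac{\pi\sigma}2\big(v_{k_0}^3-v_{k_0+L}^3\big)\ge L\,v_{k_0}^3\big(h'^3-o(h^3)\big).$$

*Proof.* Let $K=\log(v_{k_0}/v_{k_0+L})$. Since $L/q\to1$ and $qh^3\to0$, it suffices to prove

$$\sigma K\ge\frac{2q\,h'^3}{3\pi}-o(qh^3). \tag{4.1}$$

We may assume $\sigma K\le qh^3$. Then $K=o(h)$.

By (3.4), the sum of $|\beta_j|^2$ over $2k_0\le j\le2(k_0+L)-1$ is $O(K)$. Choose $l$ among the first $H$ of these indices, and $l'$ among the last $H$, so that $|\beta_l|^2+|\beta_{l'}|^2=O(K/H)$. In Lemma 3.3 we then have $\tau^2=O(K)=o(h)$, again by (3.4). By (3.7),

$$Q(u)\le(1+o(1))K. \tag{4.2}$$

Put $\vartheta_k=\psi+2k\phi+\arg U_l$. Among the $q$ steps $k_0+2H<k\le k_0+2H+q$, consider those with $|\cos\vartheta_k|\le h'$. For these, $m=2k-1$ is at distance at least $H$ from $l$ and $l'$, so the remainder in (3.6) is $o(h)$. Also $(Wu)_m=o(1)$ and $|U_l|\le v_{k_0}$. Hence

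$$h'\le\frac{|y_k|}{|U_l|}\le|\cos\vartheta_k|+|\operatorname{Im}(Wu)_m|+o(h).$$

There are $O(hq)$ such steps. Summing over them, Lemma 4.1 gives

$$\sum\big(\operatorname{Im}(Wu)_m\big)^2\ge\frac{2q\,h'^3}{3\pi}-o(qh^3).$$

Any two of these steps satisfy $\langle(k-k')\xi\rangle\le h$. Since $\xi$ is irrational, their mutual distances tend to infinity. Part 1 of Lemma 4.2 and (4.2) now give (4.1). ∎

*Proof of Theorem* 2.2, *part* 1. Let $|y_k|\ge\delta_k$ for all $k$. We first show that if $\delta_k\le h_0v_k$ for all $k\ge k_1$, then, uniformly as $h_0\to0$,

$$\sum_{k\ge k_1}\delta_k^3\le\Big(\frac{\pi\sigma}2+o(1)\Big)v_{k_1}^3. \tag{4.3}$$

Set $h_i=\delta_{k_i}/v_{k_i}$, $L_i=L(h_i)$ and $k_{i+1}=k_i+L_i$, stopping if $h_i=0$. Apply Lemma 4.4 with $h'=\delta_{k_{i+1}}/v_{k_i}$. It gives

$$\frac{\pi\sigma}2\big(v_{k_i}^3-v_{k_{i+1}}^3\big)\ge(1-o(1))L_i\delta_{k_i}^3-3L_ih_i^2v_{k_i}^2(\delta_{k_i}-\delta_{k_{i+1}}).$$

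Since $L_ih_i^2=o(1)$, the last terms sum to $o(1)\,v_{k_1}^2\delta_{k_1}=o(v_{k_1}^3)$. Also $L_i\delta_{k_i}^3\ge\sum_{k_i\le k<k_{i+1}}\delta_k^3$. Summation proves (4.3).

By Lemma 4.3, we can fix $h_0<1$ and $k_1$, independently of $\mu$, so that the right side of (4.3) is at most $\Theta+\eta/4$. Let $k_2$ be the first $k\ge k_1$ with $h_0v_k<\delta_1$, allowing $k_2=\infty$. Apply (4.3) to the sequence obtained by setting $\delta_k=0$ for $k\ge k_2$. This gives

$$\sum_{k_1\le k<k_2}\delta_k^3\le\Theta+\eta/4.$$

Lemma 3.2 gives $\delta_k\le C_1v_k$ for every $k$. So (4.3) also applies, from $k_2$ on, to the sequence $h_0\delta_k/C_1$. It yields $\sum_{k\ge k_2}\delta_k^3=O(h_0^{-6}\delta_1^3)$. The steps before $k_1$ contribute at most $k_1\delta_1^3$. For small $\bar\delta$, the total is at most $\Theta+\eta/2$. ∎

*Proof of Theorem* 2.2, *part* 2. We may assume $\delta_1>0$. In this proof $o(\cdot)$ refers to $\delta_1\to0$, uniformly in the step and in the sequence $(\delta_k)$. Constants may depend on $\eta$.

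It suffices to obtain $|y_k|\ge(1-o(1))\delta_k$. That conclusion can then be applied to a fixed, slightly larger multiple of $(\delta_k)$, with $\eta/2$ in place of $\eta$.

We may also assume that

$$\delta_{k+1}^{-2}\le\delta_k^{-2}+1,\qquad \sum\delta_k^3\le\Theta-\eta+o(1). \tag{4.4}$$

To arrange this, replace $\delta_{k+1}$ successively by $\max\{\delta_{k+1},(\delta_k^{-2}+1)^{-1/2}\}$. The $i$th term that changes is at most $(\delta_1^{-2}+i)^{-1/2}$. So the sum of cubes grows by at most $2\delta_1$.

*Step 1: the construction.* Choose $0<\sigma'<\sigma$ and $0<v_*<a'<a$ with

$$\frac{\pi\sigma'}2(a'^3-v_*^3)>\Theta-\frac\eta2. \tag{4.5}$$

Take $p$ from Lemma 4.2, supported in $[-R,R]$. By Lemmas 4.3 and 3.4, there is a parameter sequence $\alpha^{(0)}$, vanishing for $j\ge m_0$, for which $|U_{m_0}|>a'$ and all $y_k\ne0$. These choices do not depend on $(\delta_k)$.

For $k=1,2,\dots$, let $\widehat Y_k$ be the value of $Y_k$ for $\alpha^{(k-1)}$. Put $Z_k=e^{\iota(\psi+2k\phi)}\widehat Y_k$ and $\hat y_k=\operatorname{Re}Z_k$. Choose a real $t_k$ with

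$$|t_k|=\frac{(\delta_k-|\hat y_k|)_+}{\max\{|\widehat Y_k|,\,v_*/2\}},\qquad t_k\,\hat y_k\operatorname{Im}Z_k\le0, \tag{4.6}$$

and set

$$\alpha^{(k)}_j=\alpha^{(k-1)}_j+t_k\,p_{j-(2k-1)}.$$

Call step $k$ *corrected* if $t_k\ne0$. In every case $t_k=O(\delta_k)$.

Let $k_*$ be the first step at which $\alpha^{(0)}$ has $|y_k|<\sqrt{\delta_1}$. Then $k_*\to\infty$, and no earlier step is corrected. So, for small $\delta_1$, corrections affect only indices $j\ge m_0$, and all parameters remain in $(-1,1)$. Each parameter changes finitely often. Let $\alpha$ be the limit and $\mu$ its measure. Symbols without a hat refer to $\alpha$.

For $j\ge m_0$, (3.9) gives

$$|\alpha_j|+|s_j|\le CS_j,\qquad |\beta_j|\le r^{j-m_0}+CS_j,\qquad S_j=\sum_{k'}|t_{k'}|\,r^{|j-2k'|}. \tag{4.7}$$

The same bounds hold for $\alpha^{(k-1)}$, with the sum restricted to $k'<k$. By (4.4), $\delta_{k'}\le\delta_k\sqrt{1+k-k'}$ for $k'\le k$. Hence $S_j=O(\delta_k)$ for $j\ge2k-1-R$.

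*Step 2: the effect of the corrections.* Let $k\ge k_*/2$ and $m=2k-1$. By (3.1)–(3.3), $Y_k/U_{m-R}$ is a fixed smooth function of

$$(\beta_{m-R},\ \alpha_{m-R},\dots,\alpha_{m+R},\ s_{m+R+1})$$

near the origin. Its value at the origin is $1$, and its linear part there is

$$-z^{R+1}\beta_{m-R}+\sum_{|i|\le R}z^{|i|}\alpha_{m+i}+z^{R+1}s_{m+R+1}.$$

The sequences $\alpha$ and $\alpha^{(k-1)}$ give the same $U_{m-R}$ and $\beta_{m-R}$. By (4.7), the two argument vectors are $o(1)$ and differ by $O(\delta_k)$. Expanding $s_{m+R+1}$ by (3.8), we obtain

$$Y_k=\widehat Y_k\Big(1+\sum_{d\ge0}\omega_d\,t_{k+d}+o(\delta_k)\Big),\qquad \omega_d=(Wp)_{-2d}. \tag{4.8}$$

Here $\omega_d=O(r^{2d})$ and $\operatorname{Im}\omega_0=1$. The same description gives

$$\widehat Y_k=U_m(1+o(1)),\qquad |\widehat Y_k|=v_k(1+o(1)). \tag{4.9}$$

In particular, $|y_k-\hat y_k|\le C_2\delta_k$ for $k\ge k_*/2$, with a constant $C_2$.

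If $k<k_*/2$, the corrections change only $s_m$ in (3.3). They change it by $O(\delta_1)$. For $m\ge m_0$ this follows from (4.7), and for $m<m_0$ the number $s_m$ is a fixed Lipschitz function of $s_{m_0}$. Consequently,

$$|y_k|\ge\sqrt{\delta_1}-O(\delta_1)\ge\delta_k\qquad\text{for all }k<k_*.$$

Call a step $k\ge k_*$ *critical* if $|\hat y_k|\le(C_2+1)\delta_k$. Every corrected step is critical, and every step that is not critical has $|y_k|\ge\delta_k$.

Let $k$ be critical, with $v_k\ge\frac34v_*$. Its distance from every other critical step tends to infinity, uniformly. Indeed, $U_j$ changes by a factor $1+o(1)$ over a bounded number of indices. By (4.9), a critical step $k'\ne k$ at bounded distance would force $\langle(k-k')\xi\rangle=o(1)$, which is impossible.

For such $k$, the terms $d\ge1$ in (4.8) therefore sum to $o(\delta_k)$. Also $\operatorname{Re}Z_k=O(\delta_k)$ and $|\operatorname{Im}Z_k|=|\widehat Y_k|(1+o(1))$, with $|\widehat Y_k|>v_*/2$. Thus

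$$y_k=\hat y_k-t_k\operatorname{Im}Z_k+o(\delta_k),$$

and (4.6) gives $|y_k|\ge(1-o(1))\delta_k$. It remains to show that $v_k\ge v_*$ for all $k$.

*Step 3: the total cost.* Put $k_1=\lceil\delta_1^{-1/2}\rceil$. For $j\ge m_0$ we have $U_{j+1}/U_j=1+O(\delta_1)$. Hence

$$v_{k_1}\ge|U_{2k_1-1}|=|U_{m_0}|(1+o(1))\ge a'.$$

For $k\ge k_1$, (4.4) gives $\delta_k^{-2}\le k^4+k$. So the term $r^{j-m_0}$ in (4.7) is $o(\delta_k)$ for $j\ge2k-1-R$.

Define $k_{i+1}=k_i+q(\delta_{k_i})$. Suppose inductively that $v=v_{k_i}\ge v_*$, and write

$$h=\delta_{k_i},\quad q=q(h),\quad l=2k_i-1,\quad l'=2k_{i+1}-1,\quad \vartheta_k=\psi+2k\phi+\arg U_l.$$

On the block $k_i\le k<k_{i+1}$ we have $\delta_k=h(1+o(1))$, by (4.4) and $h^2q\to0$. Also $\alpha_j,\beta_j=O(h)$ for $j\ge l-R$. By (3.4), $v_k=v(1+o(1))$ throughout the block. So the separation proved in Step 2 applies to all its corrected steps.

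Let $k$ be the $\nu$th corrected step of the block, and let $m=2k-1$. Every earlier correction is far away. For the sequence $\alpha^{(k-1)}$ we therefore have $s_m=0$, $U_m=U_{m-R}$ and, by (4.7), $\beta_m=o(h)$. For the final sequence, $U_{m-R}=U_m(1+O(h^2))$, and (3.5) gives $U_m=U_l(1+O(\nu h^2))$. Hence

$$\widehat Y_k=U_l\big(1+O(\nu h^2)+o(h)\big). \tag{4.10}$$

For $\nu\le\sqrt q+1$, the remainder is $o(h)$, because $h\sqrt q\to0$. These corrected steps thus satisfy $|\cos\vartheta_k|\le2h/v_*$. By Lemma 4.1, only $O(hq)=o(\sqrt q)$ steps of the block do so. Therefore $\nu$ never reaches $\sqrt q$. The block has $O(hq)$ corrected steps, and the remainder in (4.10) is $o(h)$ for all of them.

At each corrected step, (4.6) now gives $|t_k|\le(h/v-|\cos\vartheta_k|)_++o(h)$. By Lemma 4.1,

$$\sum_{k_i\le k<k_{i+1}}t_k^2\le\frac{2qh^3}{3\pi v^3}(1+o(1)).$$

Let $u$ be the restriction of $\alpha$ to $[l,l')$. It differs from the sum of the block's corrections by $O(h)$ in norm. In Lemma 3.3 we have $\tau^2=O(qh^3)=o(h)$, so the remainder in (3.7) is $O(h)$. Since $hq\to\infty$, both errors are $o(\sqrt{qh^3})$. Part 2 of Lemma 4.2 and (3.7) give

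$$\log\frac{v_{k_i}}{v_{k_{i+1}}}\le\frac{2qh^3}{3\pi\sigma'v^3}(1+o(1)).$$

Using $1-e^{-t}\le t$, we conclude that

$$\frac{\pi\sigma'}2\big(v_{k_i}^3-v_{k_{i+1}}^3\big)\le(1+o(1))\sum_{k_i\le k<k_{i+1}}\delta_k^3.$$

Sum over the blocks treated so far. By (4.4), (4.5) and $v_{k_1}\ge a'$, we get $v_{k_{i+1}}>v_*$. This closes the induction, and since $v_k$ is nonincreasing it proves part 2. ∎

*Proof of* (2.6). Apply parts 1 and 2 with $\delta_k=((\Theta\pm\eta)/n)^{1/3}$ for $k\le n$ and $\delta_k=0$ for $k>n$. Replace the measure from part 2 by the system $(J_N,e_1)$, where

$$N=n+\left\lceil\frac{\log n}{2\log(1/r)}\right\rceil.$$

By (3.12), this changes $y_1,\dots,y_n$ by $O(1/n)$. Letting $n\to\infty$ and then $\eta\to0$ proves (2.6) and the assertion about tridiagonal matrices. The order of $\Gamma_n(f)$ follows from (2.3). ∎

## 5. Concluding remarks

The global sharpness that Li found for CG extends to a conjugate pair of simple poles exactly when $(\arg z)/\pi$ is rational. For almost every pair, every system beats the bound (1.2) by a factor of order $n^{1/3}$ at one of its first $n$ steps, and no larger order can be guaranteed. The constant $\Theta=\frac\pi2\sigma a^3$ has three sources:

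1. the largest sustainable amplitude $a$ of the normalized error;
2. the least cost $t^2/\sigma$ of turning its phase by a small angle $t$ at one step;
3. the frequency with which an irrational rotation makes such a turn necessary.

Two points are left open. The exact constant is obtained for the normalization by $r^{2k}$; for $\Gamma_n(f)$ itself we determine only the order. For the null set of irrational $\xi$ that violate (2.4), we prove that $\Gamma_n(f)\to\infty$ but give no rate.
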